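\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\N}{\mathbb{N}}
\renewcommand{\phi}{\varphi}
\renewcommand{\implies}{\supset}
\newcommand{\PTML}{\mathsf{PTML}}
\newcommand{\IQML}{\mathsf{IQML}}
\newcommand{\IQMLall}{\mathsf{IQML}^{\infty}}
\newcommand{\existsBox}{[\exists]}
\newcommand{\forallBox}{[\forall]}
\newcommand{\existsDiamond}{\langle \exists \rangle}
\newcommand{\forallDiamond}{\langle \forall \rangle}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Alg}{\mathfrak{A}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\NEXP}{\mathsf{NEXPTIME}}
\newcommand{\coNEXP}{\mathsf{coNEXPTIME}}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\Eq}{\mathsf{Eq}}

\begin{document}
\title{One implicit modality can force triply exponentially many agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

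\begin{abstract}
The implicitly quantified modal logic $\IQML$ has the modalities $\exists x\Box_x$ and $\forall x\Box_x$, where $x$ ranges over a set of agents that is given with the model and is the same at all worlds. It is decidable in $\PSPACE$, and linearly many agents suffice for a satisfiable formula. We construct one unary modality, obtained from a fixed string of $\IQML$ modalities by reordering the quantifiers, with which satisfiable formulas of length $O(n)$ can require $2^{2^{2^n}}$ agents and satisfiability becomes $\coNEXP$-complete. Both bounds are optimal: when every closed string of quantifiers, boxes and diamonds is admitted as a modality, satisfiable formulas still have triply exponential models and satisfiability remains in $\coNEXP$. These results concern arbitrary accessibility relations. Over equivalence relations, adding three fixed modalities of this more general kind makes $\IQML$ undecidable.
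\end{abstract}

\section{Introduction}

Multi-modal logics usually fix their agents in advance. To describe systems in which the number of agents is unknown, one lets the model supply the agents and lets formulas quantify over them. This is done in the epistemic logics of Grove and Halpern \cite{GH} and in the term modal logic of Fitting, Thalmann and Voronkov \cite{TML}. A basic question about any such logic is how many agents a satisfiable specification can demand.

Term modal logic is undecidable already with propositional atoms ($\PTML$), while its propositional monodic fragment \cite{monodic} and its two variable fragment \cite{twovar} are decidable. Padmanabha and Ramanujam \cite{IQML} isolate the variable free fragment $\IQML$, in which $\existsBox\phi$ stands for $\exists x\Box_x\phi$ and $\forallBox\phi$ for $\forall x\Box_x\phi$. They note that it is decidable in $\PSPACE$, and their tableau uses at most one agent for each modal subformula. They close by suggesting that other forms of implicit quantification be studied.

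Indeed, any string of quantifiers, boxes and diamonds that binds all its variables is a unary propositional operator. For example, $\exists y\forall x\Box_x\Box_y\phi$ says that there is one agent whom everybody believes to believe $\phi$. It differs from $\forallBox\existsBox\phi$ only in the order of the quantifiers. We call such strings \emph{implicit modalities}, and ask how much of the good behaviour of $\IQML$ survives when they are added. A fixed implicit modality looks boundedly many steps ahead and passes no variable to its argument, so one might expect it to cost little.

We show that it can cost three exponentials. There is a modality $\mu$, which is a string of $\IQML$ modalities with the quantifiers reordered, such that satisfiable formulas of $\IQML(\mu)$ of length $O(n)$ can require $2^{2^{2^n}}$ agents, and satisfiability for $\IQML(\mu)$ is $\coNEXP$-hard (Theorem~\ref{thm:lower}). Matching upper bounds hold even when all implicit modalities are added at once (Theorem~\ref{thm:upper}). Thus decidability and the finite model property extend from $\IQML$ to all implicit modalities, and a single operator already incurs the full cost. Here, as in \cite{IQML}, the agent set is the same at all worlds and the relations are arbitrary. When the relations are equivalences, three fixed implicit modalities give undecidability (Theorem~\ref{thm:s5}).

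Operators that bundle a quantifier with a modality have been studied extensively in first order modal logic \cite{PRW,LPRW,JP}. There the bound variable remains available to the predicates in the scope of the bundle, whereas our operators apply only to sentences. Ding and Yang \cite{DY} study bisimulations and axiomatizations for propositional bundles built from named modalities, without quantification over an unbounded agent set. The closest first order relative of our logics is the one-binding fragment of Mogavero and Perelli \cite{MP}, which allows arbitrary quantifier prefixes over atoms that share one argument list. It has the finite model property and satisfiability in $\Sigma^P_3$. What a modal logic adds is that the paths inspected by nested operators can overlap in part, and our lower bound rests on this.

The main contribution is the lower bound. It stores a table in a single agent, in the manner of a Merkle tree \cite{Merkle}. The difficulty is that the function used for storing can be evaluated only once along any path of the model, and only at a bounded distance from where it is introduced. The upper bounds combine familiar tools: the functional translation of modal logic \cite{Ohlbach}, a guess-and-unify argument as for nonrecursive logic programs \cite{DV}, and finite algebras in which solvable equations are unifiable, an idea due to Bova and Mogavero \cite{BM}.

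\section{The logic}

We use the structures of \cite{IQML}, and refer to agents as \emph{indices}. Let $\Ps$ be a countable set of propositions.

\begin{definition}[Structure]
A structure is a tuple $\M=(W,(R_i)_{i\in I},\rho)$, where $W$ is a non-empty set of worlds, $I$ is a non-empty countable index set, $R_i\subseteq W\times W$ for each $i\in I$, and $\rho:W\to 2^{\Ps}$.
\end{definition}

\begin{definition}[Syntax]
An \emph{implicit modality} is a finite word over the letters $\forall x,\exists x,\Box_x,\Diamond_x$, for variables $x$, in which each variable that occurs is quantified exactly once, before its other occurrences. For a set $\mathcal B$ of implicit modalities, the syntax of $\IQML(\mathcal B)$ is
$$\phi := p\mid\neg\phi\mid\phi\land\phi\mid\existsBox\phi\mid\forallBox\phi\mid[\beta]\phi\qquad(p\in\Ps,\ \beta\in\mathcal B).$$
We write $\IQMLall$ when $\mathcal B$ is the set of all implicit modalities.
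\end{definition}

The formula $[\beta]\phi$ is read as the $\PTML$ sentence $\beta\phi$: quantifiers range over $I$, and if $x$ has the value $i$ then $\Box_x$ and $\Diamond_x$ are the box and diamond of $R_i$. The symbols $\existsBox,\forallBox,\existsDiamond,\forallDiamond$ stand for $\exists x\Box_x,\ \forall x\Box_x,\ \exists x\Diamond_x,\ \forall x\Diamond_x$ with a fresh variable $x$, also inside longer modalities. So $\IQMLall$ consists of the $\PTML$ sentences in which boolean connectives are applied only to sentences. The length of a formula counts propositions, connectives and the letters of its modalities. Modal depth counts nested letters $\Box_x$ and $\Diamond_x$.

\begin{definition}[The modality $\mu$]
Let
$$\mu=\forall x_{29}\forall x_{36}\forall x_{61}\forall x_{64}\forall x_{74}\forall x_{77}\forall x_{78}\forall x_{93}\ \exists x_{58}\ \forall\bar z\ \Box_{x_1}\Box_{x_2}\cdots\Box_{x_{93}},$$
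where $\bar z$ lists the remaining variables among $x_1,\dots,x_{93}$.
\end{definition}

If each quantifier stood next to its box, $\mu$ would be $\forallBox^{57}\existsBox\forallBox^{35}$. The numbers are explained in Section~\ref{sec:lower}. Put
$$\Delta=\{-29,-22,3,6,16,19,20,35\}.$$
Then $\M,w\models[\mu]\phi$ iff there is a \emph{witness} $f:I^8\to I$ such that $\phi$ holds at the end of every path of length $93$ from $w$ whose labels $x_1,\dots,x_{93}$ satisfy $x_{58}=f\big((x_{58+\delta})_{\delta\in\Delta}\big)$.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item For every $n\ge1$ there is a satisfiable $\IQML(\mu)$ formula of length $O(n)$ and modal depth $O(\log^* n)$, all of whose models have at least $2^{2^{2^n}}$ indices.
\item Satisfiability for $\IQML(\mu)$ is $\coNEXP$-hard.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:upper}
Every satisfiable $\IQMLall$ formula of length $n$ has a model with at most $2^{2^{2^{O(n)}}}$ worlds and indices. Satisfiability for $\IQMLall$ is in $\coNEXP$.
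\end{theorem}

\begin{corollary}
Let $\mathcal B$ be any set of implicit modalities containing $\mu$. In the worst case, a satisfiable $\IQML(\mathcal B)$ formula of length at most $n$ needs $2^{2^{2^{\Theta(n)}}}$ indices. Deciding whether a given $\IQML(\mathcal B)$ formula is satisfiable is $\coNEXP$-complete.
\end{corollary}

We prove Theorem~\ref{thm:lower} in the next two sections, and Theorem~\ref{thm:upper} in Section~\ref{sec:upper}.

\section{Refereed games}

It is convenient to describe formulas of $\IQML(\mu)$ by games. One player, Builder (she), represents a model. The other, Prover (he), walks down a path in it.

\begin{definition}[Referee]
A referee is a sequence $C=(C_1,\dots,C_m)$ of boolean circuits of bounded fan-in. The inputs of $C_t$ are the outputs of $C_{t-1}$ (the \emph{memory}, empty for $t=1$), three bits from Prover, some number of bits from Builder, and four \emph{signals} $e^c$, for $c\in\{*,0,1,2\}$. The circuit $C_m$ has one output. The size of $C$ is its total number of inputs, gates and outputs.
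\end{definition}

For a non-empty countable set $I$, the game $G(C,I)$ has $m$ rounds. Round $t$ is played as follows.
\begin{enumerate}
\item Builder publishes four functions $f^c_{t+57}:I^8\to I$, for $c\in\{*,0,1,2\}$.
\item Prover plays an index $x_t\in I$ and his three bits.
\item Builder plays her bits and the four signals, and $C_t$ is evaluated.
\end{enumerate}
There is one constraint. For $58\le h\le m-35$, say that the \emph{link} $(h,c)$ \emph{holds} if
$$x_h=f^c_h\big((x_{h+\delta})_{\delta\in\Delta}\big).$$
If it holds, Builder must set $e^c=1$ in round $h+35$. Prover wins if the referee accepts, that is, if $C_m$ outputs $1$. The game has finite length and perfect information, so one of the players has a winning strategy.

\begin{lemma}\label{lem:game}
From a referee $C$ one can compute in polynomial time an $\IQML(\mu)$ formula $\theta_C$, of length linear in the size of $C$ and of modal depth $O(m)$, such that for every $I$: $\theta_C$ has a model with index set $I$ iff Builder has a winning strategy in $G(C,I)$.
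\end{lemma}

\begin{proof}
Let $n_t$ be the number of outputs of $C_t$, with $n_0=0$. We use propositions $\bar a$ for Prover's bits, $\bar b$ for Builder's bits, $e^c$ for the signals, $r'_j$ for the old memory, $r_j$ for the new memory, and one proposition for each gate. Let $\tau_t$ be a boolean formula of linear size which says that the gates and outputs of $C_t$ have the values determined by its inputs. Put $\theta_m=\neg r_1$, and for $t<m$,
\begin{align*}
\theta_t={}&\bigwedge_c[\mu]e^c\ \land\bigwedge_{s\in\{0,1\}^3}\forallDiamond(\bar a=s)\ \land\ \forallBox(\tau_{t+1}\land\theta_{t+1})\\
&\land\bigwedge_{j\le n_t}\big((r_j\implies\forallBox r'_j)\land(\neg r_j\implies\forallBox\neg r'_j)\big),
\end{align*}
where $\bar a=s$ is a conjunction of three literals. Let $\theta_C=\theta_0$.

Suppose $\M,w_0\models\theta_0$ and $\M$ has index set $I$. After $t$ rounds Builder holds a world $w_t$ that satisfies $\theta_t$ and at which $\bar r$ records the memory. In round $t+1$ she publishes as $f^c_{t+58}$ a witness for $[\mu]e^c$ at $w_t$. When Prover plays $x_{t+1}$ and bits $s$, she takes as $w_{t+1}$ an $x_{t+1}$-successor of $w_t$ satisfying $\bar a=s$, and reads off her bits and the signals there. This preserves the invariant. If a link $(h,c)$ holds, then the path from $w_{h-58}$ to $w_{h+35}$ obeys the witness chosen at $w_{h-58}$. Hence $e^c$ is true at $w_{h+35}$, and her moves are legal. Since $w_m$ satisfies $\neg r_1$, she wins.

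Conversely, fix a winning strategy for Builder. Take as worlds the partial plays of $0,\dots,m$ complete rounds that follow it. Let $R_i$ extend a play by one round in which Prover plays the index $i$, and label each non-empty play with the bit and gate values of its last round. By downward induction on $t$, every play of $t$ rounds satisfies $\theta_t$. Here the witness for $[\mu]e^c$ is the function published in round $t+1$; if $t+93>m$, there is no path to check. \qed
\end{proof}

\section{The lower bound}\label{sec:lower}

Each function of Builder occurs in just one link. However, Prover learns it $57$ rounds in advance, so he can iterate it to pack a large table into one index. Looking up an entry takes many applications of the function, of which the referee can check only one. We therefore make Prover pack the intermediate values of the lookup into a second, much smaller table, using fresh functions. Builder challenges one step, and what remains is a lookup in the smaller table.

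\subsection{Stages and links}

Stage $k\ge0$ consists of the rounds $31k+1,\dots,31k+31$. Six of them are \emph{marked}, and we name the indices played in them as follows.
$$\begin{array}{l|cccccc}
\text{round }31k+{}\ &\ 1\ &\ 5\ &\ 11\ &\ 24\ &\ 25\ &\ 27\\ \hline
\text{index}&A_k&Q_k&Y^0_k&Y^1_k&Y^2_k&P_k
\end{array}$$
The other rounds are \emph{blank}. Fix an index $o\in I$, and say that Prover is \emph{tidy} if he plays $o$ in every blank round.

The $30$ differences of distinct members of $\{1,5,11,24,25,27\}$ are pairwise distinct modulo $31$. Hence, up to a shift by whole stages, each $\delta\in\Delta$ leads from a marked round to a marked round in exactly one way. If Prover is tidy, the links $(h,*)$ for the marked rounds $h$ of a stage $k\ge2$ therefore read as follows.
$$\begin{array}{l@{\qquad}l@{\qquad}l}
\text{name}&\text{equation}&\text{offsets}\\ \hline
(A_k)&A_k=\alpha_k(Q_{k+1})&35\\
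(Q_k)&Q_k=g_k(Y^0_k,Y^1_k,Y^2_k)&6,\ 19,\ 20\\
(Y^0_k)&Y^0_k=\eta^0_k(P_k)&16\\
(Y^1_k)&Y^1_k=\eta^1_k(P_k)&3\\
(Y^2_k)&Y^2_k=\eta^2_k(P_{k-1})&-29\\
(P_k)&P_k=\pi_k(Q_k)&-22
\end{array}$$
Here $\alpha_k,g_k,\eta^d_k,\pi_k$ are the functions $f^*_h$ with $o$ substituted for the arguments from blank rounds. In the same way, for $c\in\{0,1,2\}$ the link $(89,c)$ reads
$$(K^c)\qquad P_2=\kappa^c(Q_2).$$
Since $(31k+1)+57=31(k+1)+27$, \emph{Prover knows all these functions for stages $k$ and $k+1$ when he plays $A_k$.}

Fix a bijection $g:\N^3\to\N$. Builder is \emph{standard} if $I=\N$ and she plays as follows. The functions in the links above ignore their blank arguments, with $g_k=g$, with $\alpha_k,\eta^d_k,\pi_k$ the identity, and with $\kappa^c$ constantly $c$. All other functions are constantly $0$. She sets a signal to $1$ only when she must. Her bits are unrestricted. Against a standard Builder, each of the links above is signalled exactly when its equation is true, whether or not Prover is tidy.

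For $x\in\N$ write $g^{-1}(x)=(x\cdot0,\ x\cdot1,\ x\cdot2)$. For a binary word $u=u_1\cdots u_\ell$ let
$$x[u]=x\cdot u_1\cdot\ldots\cdot u_\ell\cdot2,$$
associating to the left. We think of $x[u]$ as the entry of $x$ at address $u$.

\subsection{Looking up an entry}

Our referees all have the same form. Stages $0$ and $1$ and the last stage are idle. Stage $2$ is an \emph{opening}, which depends on the application. Each stage that is not idle may order some \emph{tests} of links and may issue a \emph{query}, which is a binary word. A test succeeds if the link is signalled. The idle last stage lets all these signals arrive. Unless stated otherwise, the referee accepts iff all tests succeed. The players send messages through their bits, with numbers in binary. A message outside its prescribed range is read as a fixed message within it.

For $i\ge1$ let $\overline{i}$ be the binary expansion of $i$ without the leading $1$. These words are pairwise distinct, and $\overline i$ has length $\lfloor\log_2i\rfloor<i$. If stage $k\ge2$ issues no query, all later stages are idle. If it issues $u=u_1\cdots u_\ell$, then stage $k+1$ runs as follows. Prover plays $A_{k+1}$, and Builder names $i\in\{0,\dots,\ell\}$. Prover plays $Q_{k+1}$, and Builder says \emph{up} or \emph{down}. Prover plays the rest of the stage. The tests and the next query are:
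$$\begin{array}{l@{\qquad}l@{\qquad}l}
\text{Builder's choice}&\text{tests}&\text{query}\\ \hline
\text{up},\ i=0&(A_k)&\text{none}\\
\text{up},\ i>0&(P_{k+1})&\overline{i}\\
\text{down},\ i<\ell&(Q_{k+1}),\ (Y^{u_{i+1}}_{k+1})&\overline{i+1}\\
\text{down},\ i=\ell&(Q_{k+1}),\ (Y^2_{k+1})&\text{none}
\end{array}$$
Prover \emph{passes} the query of stage $k$ if all tests ordered in later stages succeed.

An empty query is followed by no query, and a query of length $\ell\ge1$ by one of length at most $\log_2\ell$, if any. So if the opening issues a query of length $\ell$, then $O(\log^*\ell)$ stages suffice. The circuits for these stages have total size $O(\ell)$. Indeed, stage $3$ stores $u$ and selects one of its bits, which takes linear size. All remaining work is on words of length $O(\log\ell)$, and a bounded number of bits suffices to keep track of recent signals and pending tests.

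\begin{lemma}\label{lem:sound}
Suppose that Builder has been standard and that stage $k\ge2$ has ended with the query $u$. If Prover has a strategy that passes the query whenever Builder remains standard, then $A_k[u]=P_k$.
\end{lemma}

\begin{proof}
We use induction on $\ell=|u|$. Let $A'$ be the index that the strategy plays as $A_{k+1}$, and let $q_i$ be the index it plays as $Q_{k+1}$ when Builder names $i$. Note that $A'$ does not depend on $i$, and $q_i$ does not depend on the choice of up or down. The strategy also passes the next query, which is shorter than $u$. The four rows of the table and the induction hypothesis thus give
\begin{align*}
q_0&=A_k,& q_i&=A'[\,\overline i\,]\quad(i>0),\\
q_i\cdot u_{i+1}&=A'[\,\overline{i+1}\,]\quad(i<\ell),& q_\ell\cdot2&=P_k.
\end{align*}
In the second and third equations, both sides equal the index $P_{k+1}$ played in that case. Hence $q_{i+1}=q_i\cdot u_{i+1}$ for all $i<\ell$, and $A_k[u]=q_\ell\cdot2=P_k$. \qed
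\end{proof}

Now let $I$ and Builder's play be arbitrary. A \emph{table} is a finite partial map $T$ from binary words to $I$. Let $U$ consist of the empty word $\epsilon$ and all prefixes of words in its domain. For $v\in U$, starting with the longest words, define $q_v=g_{k+1}(y^0_v,y^1_v,y^2_v)$, where
\begin{align*}
y^d_v&=\eta^d_{k+1}(\pi_{k+1}(q_{vd}))&&\text{if $d\in\{0,1\}$ and $vd\in U$,}\\
y^2_v&=\eta^2_{k+1}(T(v))&&\text{if $T(v)$ is defined,}
\end{align*}
and $y^d_v=o$ in all other cases. Put $\enc_k(T)=\alpha_k(q_\epsilon)$. This involves only functions that Prover knows when he plays $A_k$.

\begin{lemma}\label{lem:complete}
Suppose that Prover has been tidy and that stage $k\ge2$ has ended with the query $u$, where $A_k=\enc_k(T)$ and $P_k=T(u)$ for some table $T$. Then Prover has a tidy strategy that passes the query against every play of Builder.
\end{lemma}

\begin{proof}
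Again we use induction on $\ell=|u|$. Define a table $T'$ by
$$T'(\,\overline i\,)=\pi_{k+1}(q_{u_1\cdots u_i})\qquad(1\le i\le\ell).$$
Prover plays $A_{k+1}=\enc_{k+1}(T')$. When Builder names $i$, he puts $v=u_1\cdots u_i$ and plays $Q_{k+1}=q_v$ and $Y^d_{k+1}=y^d_v$ for $d=0,1,2$. If Builder's choices lead to a next query $u'$, he plays $P_{k+1}=T'(u')$. In all other rounds of the stage he plays $o$.

The link $(Q_{k+1})$ holds by the definition of $q_v$. In the four rows of the table, the other tested link holds because, respectively,
\begin{align*}
A_k&=\alpha_k(q_\epsilon),& T'(\,\overline i\,)&=\pi_{k+1}(q_v),\\
y^{u_{i+1}}_v&=\eta^{u_{i+1}}_{k+1}\big(T'(\,\overline{i+1}\,)\big),& y^2_u&=\eta^2_{k+1}(T(u)).
\end{align*}
So the tests of stage $k+1$ succeed as long as Prover stays tidy. If there is a next query, he passes it tidily by the induction hypothesis for $T'$. Otherwise he plays $o$ from now on. \qed
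\end{proof}

\subsection{Forcing many indices}

We now prove Theorem~\ref{thm:lower}(1). Let $N=2^n$. The idea is that Prover must exhibit an index which, read as a binary tree of depth $N$, has both $0$ and $1$ at the same leaf.

For $v\in\{0,1\}$ and $0\le i\le N$, let $\langle v,i\rangle$ be the word consisting of $v$ followed by $i$ written with $n+1$ bits. We make one exception and put $\langle1,0\rangle=\langle0,0\rangle$. The opening is as follows. Prover plays $A_2$, and Builder names $i\in\{0,\dots,N\}$. In the next round Prover announces a bit $d$, and then Builder names $v\in\{0,1\}$. Prover plays $Q_2$, Builder says up or down, and Prover plays the rest of the stage. The tests and the query are:
$$\begin{array}{l@{\qquad}l@{\qquad}l}
\text{Builder's choice}&\text{tests}&\text{query}\\ \hline
\text{up},\ i<N&(P_2)&\langle v,i\rangle\\
\text{down},\ i<N&(Q_2),\ (Y^d_2)&\langle v,i+1\rangle\\
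i=N&(K^v)&\langle v,N\rangle
\end{array}$$
Comparing and incrementing binary numbers takes circuits of linear size. So the resulting referee $C$ has size $O(n)$ and $O(\log^*n)$ rounds. We show that $\theta_C$ is the required formula.

\paragraph{The formula is satisfiable.}
By Lemma~\ref{lem:game} and determinacy, it suffices to show that Prover has no winning strategy in $G(C,\N)$. Suppose he has one, and let Builder be standard. Let $A$ be his index $A_2$, let $d_i$ be his announcement in reply to $i$, and let $q_{v,i}$ be his index $Q_2$ in reply to $i$ and $v$. Put $z_{v,i}=A[\langle v,i\rangle]$. The three rows and Lemma~\ref{lem:sound} give
$$z_{v,i}=q_{v,i}\quad\text{and}\quad z_{v,i+1}=q_{v,i}\cdot d_i\quad(i<N),\qquad z_{v,N}=v.$$
Now $z_{0,0}=z_{1,0}$, and $d_i$ does not depend on $v$. By induction, $z_{0,i}=z_{1,i}$ for all $i\le N$. For $i=N$ this says $0=1$, a contradiction.

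\paragraph{Its models are large.}
Let $|I|<2^{2^N}$. By Lemma~\ref{lem:game}, it suffices to give Prover a winning strategy in $G(C,I)$. He plays $o$ wherever nothing else is specified. Before playing $A_2$, he defines for every map $\chi:\{0,1\}^N\to\{0,1\}$ and every binary word $s$ of length at most $N$ an index $a^\chi_s$:
\begin{align*}
a^\chi_s&=\kappa^{\chi(s)}(o)&&\text{if }|s|=N,\\
a^\chi_s&=\pi_2(b^\chi_s),\quad\text{where }b^\chi_s=g_2\big(\eta^0_2(a^\chi_{s0}),\eta^1_2(a^\chi_{s1}),o\big),&&\text{if }|s|<N.
\end{align*}
There are $2^{2^N}$ maps $\chi$, so two distinct maps $\chi_0,\chi_1$ satisfy $a^{\chi_0}_\epsilon=a^{\chi_1}_\epsilon$. After exchanging them if necessary, there is $w\in\{0,1\}^N$ with $\chi_0(w)=0$ and $\chi_1(w)=1$. The table
$$T(\langle v,i\rangle)=a^{\chi_v}_{w_1\cdots w_i}$$
is well defined, since the two values for $i=0$ agree.

Prover plays $A_2=\enc_2(T)$. If Builder names $i<N$, he announces $d=w_{i+1}$. Given $v$, he plays $Q_2=b^{\chi_v}_{w_1\cdots w_i}$, and plays the three arguments of $g_2$ in its definition as $Y^0_2,Y^1_2,Y^2_2$. If $i=N$, he plays $Q_2=o$. In every case he plays $P_2=T(u)$, where $u$ is the query. The links tested in the opening then hold by construction, and he passes the query by Lemma~\ref{lem:complete}. Hence every model of $\theta_C$ has at least $2^{2^N}=2^{2^{2^n}}$ indices. \qed

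\subsection{Hardness}

For Theorem~\ref{thm:lower}(2) we use succinct $3$-colourability. Given a boolean circuit that computes the edge relation of a graph on $\{0,1\}^n$, it is $\NEXP$-complete to decide whether the graph is $3$-colourable \cite{PY,KP}.

The opening is now as follows. Prover plays $A_2$, and Builder names two vertices $v_0,v_1$. If they are not adjacent, the referee accepts whatever happens later. Prover plays $Q_2$ and announces two distinct colours $c_0,c_1\in\{0,1,2\}$, for which three bits suffice. Builder names $j\in\{0,1\}$, and Prover plays the rest of the stage. The test is $(K^{c_j})$ and the query is $v_j$. This referee $C$ can be computed in polynomial time.

Suppose $\chi$ is a proper $3$-colouring. Over any $I$, Prover uses the table $T(v)=\kappa^{\chi(v)}(o)$. He is tidy and plays $A_2=\enc_2(T)$, $Q_2=o$, the colours $\chi(v_0),\chi(v_1)$, and $P_2=T(v_j)$. The test succeeds, and he wins by Lemma~\ref{lem:complete}. So $\theta_C$ is unsatisfiable.

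Conversely, if $\theta_C$ is unsatisfiable then Prover has a winning strategy in $G(C,\N)$. Let $A$ be his index $A_2$ against a standard Builder. For each edge $(v_0,v_1)$, Lemma~\ref{lem:sound} gives $A[v_0]=c_0$ and $A[v_1]=c_1$, where $c_0\ne c_1$ are the colours he announces. Hence $v\mapsto A[v]$ is a proper $3$-colouring of the non-isolated vertices.

Thus $\theta_C$ is satisfiable iff the graph is not $3$-colourable. This completes the proof of Theorem~\ref{thm:lower}. \qed

\section{Finite models and the satisfiability problem}\label{sec:upper}

We turn to Theorem~\ref{thm:upper}. We first translate $\IQMLall$ into universal sentences, in each of which all argument lists are prefixes of one tuple.

\begin{definition}[Prefix system]
A prefix system $S$ consists of a number $m$, a finite set $\Sigma$ of function symbols including a constant, a finite set $\Pi$ of predicates of arity at most $m$, and finitely many \emph{rules} $(t_1,\dots,t_m;B)$. Each $t_j$ is a variable or a function symbol applied to variables, and $B$ is a boolean combination of members of $\Pi$. The rule stands for the universal closure of $B$ with each predicate of arity $j$ applied to $(t_1,\dots,t_j)$.
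\end{definition}

\begin{lemma}\label{lem:translate}
From $\phi\in\IQMLall$ of length $n$ one can compute in polynomial time a prefix system $S$ in which $m$, $|\Sigma|$, $|\Pi|$ and all arities are $O(n)$, such that:
\begin{enumerate}
\item if $\phi$ is satisfiable, then $S$ has a model;
\item if $S$ has a model with finite universe $D$, then $\phi$ has a model with index set $D$ and at most $(n+1)|D|^{2n}$ worlds.
\end{enumerate}
\end{lemma}

\begin{proof}
Implicit modalities are closed under duals, so we may put $\phi$ in negation normal form. We describe a path of $d$ steps by a tuple of length $2d$, giving an index and a successor for each step. Take predicates $E_d$ of arity $2d$ for $1\le d\le n$. Take also a predicate $P_{\psi,d}$ of arity $2d$ whenever the $\IQMLall$ subformula $\psi$ occurs in $\phi$ under exactly $d$ boxes and diamonds. The axioms are $P_{\phi,0}$ and the universal closures of
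$$P_{\neg p,d}(\bar u)\implies\neg P_{p,d}(\bar u),\qquad P_{\psi\circ\psi',d}(\bar u)\implies\big(P_{\psi,d}(\bar u)\circ P_{\psi',d}(\bar u)\big)$$
for $\circ\in\{\land,\lor\}$, together with the following axiom for each $P_{[\beta]\psi,d}$.

Let $\beta$ contain $k$ boxes and diamonds, indexed from left to right by the variables $x_1,\dots,x_k$, which need not be distinct. Take fresh variables $y_1,\dots,y_k$ and put $\bar v_j=\bar ux_1y_1\cdots x_jy_j$. Obtain a quantifier prefix $\beta'$ from $\beta$ by replacing the $j$-th box or diamond with $\forall y_j$ or $\exists y_j$ respectively. Let $\circ_j$ be $\implies$ for a box and $\land$ for a diamond. The axiom is
$$\forall\bar u\,\beta'\Big(P_{[\beta]\psi,d}(\bar u)\implies\big(E_{d+1}(\bar v_1)\circ_1(\cdots(E_{d+k}(\bar v_k)\circ_kP_{\psi,d+k}(\bar v_k))\cdots)\big)\Big).$$
It is a prenex form of the statement that $P_{[\beta]\psi,d}(\bar u)$ implies the truth condition of $\beta$, with $E$ as the edge relation. All its argument lists are prefixes of $\bar v_k$, and Skolemization preserves this. Padding the tuples with fresh variables to length $m=2n$, and adding a constant, gives $S$.

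For (1), let $\M,w\models\phi$ and take the universe $I\times W$. For $\bar c=a_1b_1\cdots a_db_d$ let $w(\bar c)$ be the world component of $b_d$, with $w(\epsilon)=w$. Let $P_{\psi,d}(\bar c)$ hold iff $\M,w(\bar c)\models\psi$. Let $E_{d+1}(\bar cab)$ hold iff $(w(\bar c),w(\bar cab))\in R_i$, where $i$ is the index component of $a$. The axioms hold by the semantics, so Skolem functions exist.

For (2), take as worlds the tuples in $D^{2d}$ for $d\le n$. Let $R_a$ consist of the pairs $(\bar c,\bar cab)$ with $E_{d+1}(\bar cab)$, and let $p$ be true at $\bar c\in D^{2d}$ iff $P_{p,d}\in\Pi$ and $P_{p,d}(\bar c)$ holds. By induction on $\psi$, the axioms show that $P_{\psi,d}(\bar c)$ implies that $\psi$ is true at $\bar c$. So $\phi$ is true at the empty tuple. \qed
\end{proof}

For a valuation $s:\Pi\to\{0,1\}$, let $s_{<j}$ be its restriction to the predicates of arity less than $j$. A \emph{selector} $\lambda$ assigns to every valuation $s$ a rule $(t^s_1,\dots,t^s_m;B^s)$ of $S$ such that $B^s$ is false under $s$. We rename variables so that different valuations receive disjoint sets of variables. With new variables $X_{j,s_{<j}}$, let
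$$\Eq(\lambda)=\{\,X_{j,s_{<j}}=t^s_j\ \mid\ s:\Pi\to\{0,1\},\ 1\le j\le m\,\}.$$

\begin{lemma}\label{lem:selector}
A $\Sigma$-algebra $\Alg$ can be expanded to a model of $S$ iff there is no selector $\lambda$ such that $\Eq(\lambda)$ has a solution in $\Alg$.
\end{lemma}

\begin{proof}
Consider the following game. Builder gives truth values to the predicates of arity $0$. Then, for $j=1,\dots,m$, Prover picks $a_j\in\Alg$ and Builder gives truth values to the predicates of arity $j$. Prover wins if, for some rule $(\bar t;B)$, the resulting valuation falsifies $B$ and $(a_1,\dots,a_m)$ is the value of $\bar t$ under some assignment.

A strategy for Builder gives the value of each $j$-ary predicate as a function of $a_1,\dots,a_j$. So it is an expansion of $\Alg$, and it is winning iff this expansion is a model of $S$. A strategy for Prover gives $a_j$ as a function of $s_{<j}$. So it is an assignment to the variables $X_{j,s_{<j}}$, and it is winning iff it extends to a solution of $\Eq(\lambda)$ for some selector $\lambda$. The game has finite length, so exactly one player has a winning strategy. \qed
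\end{proof}

A finite system of equations is \emph{flat} if it consists of \emph{variable equations} $x=y$ and \emph{function equations} $x=f(y_1,\dots,y_l)$. It is \emph{unifiable} if it has a solution in the algebra of ground terms, in which case it has one in every $\Sigma$-algebra. The next lemma is a version of the finite quasi-Herbrand models of \cite{BM}, with the bound that we need. Its proof uses truncated terms, as is usual in finite model constructions (see \cite{BGO}).

\begin{lemma}\label{lem:algebra}
Let $r\ge2$ bound the arities in $\Sigma$, and let $h\ge1$. There is a $\Sigma$-algebra $\Alg$ with at most $(|\Sigma|r^h+1)^{r^h}$ elements such that every flat system which has fewer than $h$ function equations and is solvable in $\Alg$ is unifiable.
\end{lemma}

\begin{proof}
A \emph{position} is a word over $\{1,\dots,r\}$ of length less than $h$. There are fewer than $r^h$ positions. The elements of $\Alg$ are the partial maps $a$ from positions to $\Sigma\times\{1,\dots,r^h\}$ such that $a(\epsilon)$ is defined and occurs at no other position. Define $a=f(a_1,\dots,a_l)$ by $a(iu)=a_i(u)$ for all positions $iu$ with $i\le l$, leaving $a(iu)$ undefined for $i>l$. Put $a(\epsilon)=(f,c)$, where $c$ is least such that $(f,c)$ occurs at no other position. Here and below, equality of partial values includes the case that both are undefined.

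For $1\le k\le h$, call an assignment $x\mapsto a_x$ a \emph{$k$-solution} of a flat system if:
\begin{itemize}
\item for each equation $x=y$, we have $a_x(u)=a_y(u)$ whenever $|u|<k$;
\item for each equation $x=f(y_1,\dots,y_l)$, the first component of $a_x(\epsilon)$ is $f$, and $a_x(iu)=a_{y_i}(u)$ whenever $i\le l$ and $|iu|<k$.
\end{itemize}
Every solution is an $h$-solution. We show, by induction on $k$, that a flat system with fewer than $k$ function equations and with a $k$-solution is unifiable.

First remove each variable equation by identifying its two variables. The assignment remains a $k$-solution, since the conditions mention only positions of length less than $k$. Suppose that two function equations now have the same left side, so that $k\ge3$. They have the same function symbol. Replace one of them by the equations between corresponding arguments. The assignment is a $(k-1)$-solution of the new system, which has fewer than $k-1$ function equations. So the new system is unifiable, and hence so is the old one.

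Otherwise all left sides are distinct. Suppose there is a simple cycle $x_0,\dots,x_\ell=x_0$, where $x_j$ is argument number $i_j$ in the equation for $x_{j-1}$. Then $1\le\ell<k$, and
$$a_{x_0}(i_1\cdots i_\ell)=a_{x_1}(i_2\cdots i_\ell)=\dots=a_{x_0}(\epsilon),$$
contrary to the definition of $\Alg$. So there is no cycle, and the equations define a solution in ground terms by recursion, once the variables without an equation are sent to a constant. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Let $S$ be the prefix system for $\phi$. Each $\Eq(\lambda)$ is flat and has at most $m2^{|\Pi|}$ equations. Let $\Alg$ be given by Lemma~\ref{lem:algebra} for $h=m2^{|\Pi|}+1$. Since $h=2^{O(n)}$ and $r=O(n)$, it has $2^{2^{2^{O(n)}}}$ elements.

If $\phi$ is satisfiable then $S$ has a model, so by Lemma~\ref{lem:selector} no $\Eq(\lambda)$ is unifiable. If no $\Eq(\lambda)$ is unifiable, then none is solvable in $\Alg$. Hence $\Alg$ expands to a model of $S$, and Lemma~\ref{lem:translate} gives a model of $\phi$ of the stated size.

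In particular, $\phi$ is unsatisfiable iff some $\Eq(\lambda)$ is unifiable. A selector can be guessed in exponential time, and unifiability is decidable in polynomial time \cite{PW}. So unsatisfiability is in $\NEXP$. \qed
\end{proof}

\section{Epistemic structures}

Under the epistemic reading, each $R_i$ is an equivalence relation. A path can then retrace its steps, and Theorem~\ref{thm:upper} fails. Let
\begin{align*}
\beta_0&=\forall x\exists y\forall z\ \existsDiamond\Diamond_x\Diamond_y\existsDiamond\Diamond_z,\\
\beta_1&=\forall x\forall z\ \Box_z\forallBox\forallBox\Box_x\forallBox\ \ \forallBox\Box_z\forallBox\forallBox\Box_x,\\
\beta_2&=\forall y\forall z\ \Box_z\forallBox\Box_y\forallBox\forallBox\ \ \forallBox\Box_z\forallBox\forallBox\Box_y.
\end{align*}

\begin{theorem}\label{thm:s5}
Satisfiability for $\IQML(\beta_0,\beta_1,\beta_2)$ is undecidable over the structures in which every $R_i$ is an equivalence relation, and also over those in which every $R_i$ is symmetric.
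\end{theorem}

\begin{proof}
Given a finite set $T$ and relations $H,V\subseteq T^2$, it is undecidable whether there is a \emph{tiling}, that is, a map $\tau:\N^2\to T$ with $(\tau(i,j),\tau(i+1,j))\in H$ and $(\tau(i,j),\tau(i,j+1))\in V$ for all $i,j$ \cite{Berger}. Take propositions $p_t,q_t$ for $t\in T$, and let $\phi$ be
\begin{align*}
&[\beta_0]\bigvee_tp_t\ \land\ [\beta_0]\bigvee_tq_t\ \land\ \forallBox^5\Big(\bigwedge_{t\ne t'}(p_t\implies[\beta_1]\neg q_{t'})\\
&\qquad\land\bigwedge_{(t,t')\notin H}(p_t\implies[\beta_2]\neg q_{t'})\ \land\bigwedge_{(t,t')\notin V}(q_t\implies[\beta_2]\neg p_{t'})\Big).
\end{align*}

Suppose $\M,w\models\phi$ and all relations are symmetric. The first two conjuncts give functions $f,g:I\to I$ with the following property, where a dot stands for some index. For all $a,b\in I$, a path labelled $(\cdot,a,f(a),\cdot,b)$ leads from $w$ to a world $u_{a,b}$ satisfying some $p_t$, and a path labelled $(\cdot,b,g(b),\cdot,a)$ leads from $w$ to a world $v_{a,b}$ satisfying some $q_{t'}$. The path from $u_{a,b}$ back to $w$ and on to $v_{a,b}$ matches $\beta_1$. So $t=t'$; call this tile $t(a,b)$. The paths through $w$ from $u_{a,b}$ to $v_{f(a),b}$ and from $v_{a,b}$ to $u_{a,g(b)}$ match $\beta_2$. So $(t(a,b),t(f(a),b))\in H$ and $(t(a,b),t(a,g(b)))\in V$. For any $a\in I$, the map $\tau(i,j)=t(f^i(a),g^j(a))$ is a tiling.

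Conversely, let $\tau$ be a tiling and let $I=\N$. For the triples $s=(c,i,j)\in\{p,q\}\times\N^2$ choose pairwise distinct numbers $d_s>\max(i+1,j)$. Build an undirected tree by attaching to a root, for each $s$, a separate path with edge labels $d_s,i,i+1,d_s,j$. At the leaf of $(p,i,j)$ make $p_{\tau(i,j)}$ true, and at the leaf of $(q,j,i)$ make $q_{\tau(i,j)}$ true. Make nothing else true. Adjacent edges have different labels, so the edges labelled $i$ together with all loops form an equivalence relation $R_i$.

The first two conjuncts of $\phi$ hold at the root, with $y=x+1$. Distinct leaves are at distance $10$, so the only walk of $10$ steps between them is the direct one through the root. Starting at the leaf of $(c,i,j)$, this walk matches $\beta_1$ only if it ends at a leaf $(c',j,i)$, and matches $\beta_2$ only if it ends at a leaf $(c',j,i+1)$. As $\tau$ is a tiling, the third conjunct holds as well. \qed
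\end{proof}

\section{Discussion}

Over arbitrary relations and a fixed index set, every extension of $\IQML$ by implicit modalities is decidable and has the finite model property. One modality raises the number of indices needed from linear to triply exponential, which is the most that any set of them can do. In particular, the tableau of \cite{IQML}, which fixes one witness per subformula, has no counterpart for $\IQML(\mu)$, and there is no polynomial space procedure unless $\PSPACE=\NEXP$.

We have not tried to shorten $\mu$. Its length comes from the difference set that keeps the six kinds of link from interfering with one another. It would be interesting to find the shortest modality with this behaviour, and to classify the implicit modalities that keep $\IQML$ in $\PSPACE$.

Our lower bound lets Prover compose functions that are introduced at different worlds, and so it uses the fact that all worlds have the same index set. We leave open whether a single modality has the same effect over the increasing agent models of $\PTML$. We also do not know what happens over transitive relations, where the paths inspected by a fixed modality no longer have bounded length.

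\end{document}
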